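# Welfare-Maximizing Committees Can Be Almost Disjoint from Every Core-Stable Committee

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an approval-based committee election, $k$ candidates are chosen on the basis of approval ballots. A committee is in the *core* if no coalition of voters can do better with its proportional share of the seats. Peters (2025) showed that Proportional Approval Voting (PAV) selects a core-stable committee when $k\le 8$, if ties are broken suitably, and that its outcome can be repaired when there are at most 15 candidates. We show that in general a repair may have to replace almost everyone. For every $k$, there is a profile whose unique PAV committee shares only $O(\sqrt k)$ members with any core-stable committee, and on which the Method of Equal Shares selects the same committee. The bound extends to every rule that maximizes a function of voter utilities, over all committees or over the priceable ones: on some profile it holds for some winning committee, which is the only winner if the function is strictly increasing. If blocking coalitions must be $\beta$ times larger than usual, the fraction of a winning committee that can always be kept tends to exactly $1-1/\beta$. We also give a profile with 48 seats on which every run of the recursive PAV rule fails.

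## 1 Introduction

Aziz et al. (2017) introduced the core as a notion of proportional representation. There are $n$ voters, each voter $i$ approves a set $A_i$ of candidates, and a committee $W$ of $k$ candidates is to be chosen. It is *core stable* if every non-empty set $T$ of at most $k$ candidates satisfies
$$
\big|\{i : |A_i\cap T|>|A_i\cap W|\}\big|<|T|\cdot\frac nk .
$$

Peters (2025) proved that on small instances the core is closely tied to *Proportional Approval Voting* (PAV). For $k\le7$, all PAV committees are core stable. For $k=8$, a PAV committee is at most one swap away from the core. With at most 15 candidates, the core is reached by the *recursive PAV rule*, which starts from PAV and permanently accepts successful deviations $T$ one after another. Becker, Greger and Peters (2026) have since proved that the core is always non-empty, using an objective that generalizes the PAV score.

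These results suggest that PAV might always be close to the core. In the counterexamples of Aziz et al. (2017) and Peters (2025) for $k\le 10$, replacing one or two members restores stability. We ask how many members must be replaced in general.

We show that the answer is all but $O(\sqrt k)$, and that no other objective avoids this. Let $g$ be any function of the voters' utilities. There is a profile on which some $g$-optimal committee shares only $O(\sqrt k)$ members with each core-stable committee (Theorem 4.1). If $g$ is strictly increasing, as the PAV score is, this committee is the only optimal one. The same holds if $g$ is maximized only over *priceable* committees, those that can be paid for from equal voter budgets. This strengthens the theorem of Peters and Skowron (2020) that no welfarist rule satisfies the core.

The construction also gives an asymptotically tight trade-off. Suppose that blocking coalitions must be $\beta$ times larger than usual. Then about $(1-1/\beta)k$ members of *any* committee can be kept, even if nobody approves them. In the worst case, a welfare-maximizing committee does no better, up to $o(k)$ members (Corollary 4.3).

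Peters (2025, Section 7) notes that two kinds of examples were missing: one where PAV and the Method of Equal Shares (MES) both fail the core, and one where the priceable committee of highest PAV score fails it. We give profiles on which all three rules uniquely select the *same* committee, of which only $O(\sqrt k)$ members can be kept (Theorem 5.1).

We then turn to recursive PAV, for which Peters (2025) found a failing run with 16 candidates. This leaves open whether a better choice of deviations, or a better way of filling the remaining seats, always succeeds. We give a profile with 48 seats in which each PAV committee has exactly one successful deviation, and no core-stable committee contains it (Theorem 6.1). Finally, for the stronger *core+* property, we lower the bound for PAV to $O(\log k)$ (Theorem 7.1). All proofs can be checked by hand.

## 2 Related Work

**Limits of welfarism.** The closest earlier result is Theorem 10 of Peters and Skowron (2020). It shows that every welfarist rule sometimes selects a blocked committee. It does not say how much of that committee must change, and it does not cover maximization over priceable committees. We use their insight that a utility vector does not reveal how many seats were needed to produce it. We also use a familiar device: a few widely approved candidates can make voters look well represented. It appears in Example 6 of Aziz et al. (2017), and Peters and Skowron trace the underlying objection to PAV back to Phragmén.

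**Core existence.** The existence proof of Becker, Greger and Peters (2026) establishes core+, which is equivalent to the frugal Lindahl priceability of Gölz and Yaghoubizade (2026). Their objective depends on payments as well as utilities, so Theorem 4.1 does not apply to it. Brill et al. (2022) show that PAV is core stable when every candidate has $k$ copies. In the profiles of Sections 4 and 5, every *losing* candidate has $k$ copies.

**Priceability and MES.** Both notions are due to Peters and Skowron (2020). Pierczyński and Skowron (2022) give separate examples in which PAV and MES fail the core on restricted domains. Baychkov (2026) obtains outcomes with priceable completions by penalizing the size of the committee. That rule compares sets of different sizes and lies outside our framework.

## 3 Preliminaries

A *profile* consists of a set $N$ of $n$ voters, a set $C$ of $m\ge k$ candidates, and ballots $A_i\subseteq C$. We write $N(c)$ for the set of *supporters* of $c$, and $u_i(T)=|A_i\cap T|$ for the *utility* of $T\subseteq C$ to voter $i$. A *committee* is a set of exactly $k$ candidates.

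For $\beta\ge1$, a committee $V$ is *$\beta$-stable* if every $T\subseteq C$ with $1\le|T|\le k$ satisfies
$$
\big|\{i: u_i(T)>u_i(V)\}\big|<\beta\,|T|\cdot\frac nk .
$$
Core stability is the case $\beta=1$, where a set $T$ violating the inequality is called a *successful deviation*. Our constructions have $n=k$, except in Section 7, so that each voter is entitled to one seat.

**Theorem 3.1** (Becker, Greger and Peters, 2026). *For every profile and every committee size, a core-stable committee exists.*

A *welfare function* $g$ assigns a real number to each utility vector $u(W)=(u_i(W))_{i\in N}$. It may depend on $n$ and $k$, and need not be symmetric or monotone. It is *strictly increasing* if raising any one coordinate raises its value. A committee is *$g$-optimal* if it maximizes $g(u(W))$, and a *welfarist rule* selects the $g$-optimal committees.

The *PAV score* is $\sum_i H(u_i(W))$, where $H(u)=1+\frac12+\dots+\frac1u$. A *global PAV committee* maximizes it. A *local PAV committee* is one whose score cannot be raised by replacing one member.

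A committee $W$ is *priceable* if there are a price $p>0$ and non-negative payments from voters to members of $W$ whom they approve, such that

- each voter pays at most 1 in total,
- each member of $W$ receives exactly $p$, and
- the supporters of each $c\notin W$ together have at most $p$ left of their unit budgets.

In *MES*, each voter starts with budget 1 and each candidate costs $n/k$. The rule repeatedly elects a candidate whose cost can be covered with the smallest *rate* $\rho$, where each supporter pays the minimum of $\rho$ and her remaining budget. It stops when no unelected candidate is affordable.

**Lemma 3.2.** *Suppose that $n=k$ and all ballots are non-empty.*

*(i) If the voters can be matched to distinct members of $W$ whom they approve, then $W$ is priceable.*

*(ii) If $W$ is priceable, then $u_i(W)\ge1$ for all $i$.*

*Proof.* For (i), take $p=1$ and let each voter pay for her partner. For (ii), a voter with $u_i(W)=0$ keeps her budget and approves a losing candidate, so $p\ge1$. The other $k-1$ voters cannot pay $kp$. ∎

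**Lemma 3.3.** *Consider $t$ candidates and a set of voters with integer demands $0\le d_i\le t$. Some voters with $d_i\ge1$ may each have one prescribed approval, and these go to distinct candidates. Then we can add approvals so that each voter $i$ approves exactly $d_i$ candidates, and the numbers of added approvals received by any two candidates differ by at most one.*

*Proof.* Meet the demands in a way that minimizes $\sum_c f_c^2$, where $f_c$ counts the added approvals of $c$. Suppose $f_c\ge f_{c'}+2$. Since $c'$ has at most $f_{c'}+1$ supporters, some voter with an added approval of $c$ does not approve $c'$. Moving that approval to $c'$ lowers the sum. ∎

## 4 Welfare Maximization

This section proves our main result.

**Theorem 4.1.** *For every $\varepsilon>0$ there is a constant $K$ with the following property. For every $k$ and every welfare function $g$, there are a profile with $n=k$ voters and a $g$-optimal committee $W$ such that, for all $\beta\ge1$, every $\beta$-stable committee $V$ satisfies*
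$$
|V\cap W|\le(1+\varepsilon)\Big(1-\frac1\beta\Big)k+K\sqrt k .
$$
*The same holds if $W$ is instead required to maximize $g$ among priceable committees. In both versions, if $g$ is strictly increasing, then $W$ is the unique maximizer.*

For $\beta=1$, the bound is $K\sqrt k$.

### 4.1 Finding deviations

We first describe profiles in which every committee that keeps much of $W$ is blocked. Let $n=k$, and partition the voters into classes $N_1,\dots,N_L$ of sizes $n_1,\dots,n_L$. For integers $1\le x_\ell\le n_\ell$, the *pool of type $(x_1,\dots,x_L)$* is the following set $X$ of candidates. For each $S\subseteq N$ with $|S\cap N_\ell|=x_\ell$ for all $\ell$, it contains $k$ candidates whose set of supporters is $S$.

The *value* of a candidate is
$$
\operatorname{val}(c)=\sum_{\ell=1}^L\frac{n_\ell}{k}\cdot\frac{|N(c)\cap N_\ell|}{x_\ell}.
$$
Members of the pool have value 1. The next lemma says that a stable committee has little room for candidates of lower value. The blocking coalition takes the worst-off voters of each class in suitable proportions, an idea familiar from the core convergence theorem of Debreu and Scarf (1963).

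**Lemma 4.2.** *Let $0<\delta<1$ and $\eta\ge0$, and let $n=k$ be sufficiently large in terms of $\delta$. Suppose that $C$ is the disjoint union of a committee $W$ and a pool $X$, and that $B\subseteq W$. Assume that*

*(i) $n_\ell\ge\delta k$ and $x_\ell\ge\delta\sqrt k$ for all $\ell$;*

*(ii) $|B|\le\sqrt k/\delta$, and each candidate outside $B$ has at most $\sqrt k/\delta$ supporters;*

*(iii) $\operatorname{val}(c)\le\eta$ for all $c\in W\setminus B$.*

*Then every $\beta$-stable committee $V$ satisfies*
$$
(1-\eta-\delta)\,|V\cap W|\le\Big(1-\frac1\beta\Big)k+\frac{7\sqrt k}{\delta^2}.
$$

*Proof.* Write $s=|V\cap W|$ and $t=\lfloor\delta k/2\rfloor$. Our deviation will consist of $B$ and $t$ members of the pool. Voter $i$ prefers it to $V$ if she approves at least
$$
d_i=u_i(V\setminus B)+1
$$
of those $t$ members. Define
$$
U_\ell=\sum_{i\in N_\ell}d_i,\qquad E_\ell=\frac{U_\ell}{x_\ell}+\delta s,\qquad E=\sum_\ell\frac{n_\ell}{k}E_\ell .
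$$
Since $V$ has $k-s$ members in the pool, $E_\ell\ge k-s+\delta s\ge\delta k\ge2t$. By (i) and (iii),
$$
E=\sum_{c\in V\setminus B}\operatorname{val}(c)+\sum_\ell\frac{n_\ell}{k}\cdot\frac{n_\ell}{x_\ell}+\delta s
\le k-(1-\eta-\delta)s+\frac{\sqrt k}{\delta}. \tag{1}
$$

Let $S_\ell$ consist of the $\lfloor tn_\ell/E_\ell\rfloor$ voters of $N_\ell$ with the smallest demands $d_i$. Their total demand is at most
$$
|S_\ell|\,U_\ell/n_\ell\le tU_\ell/E_\ell\le tx_\ell .
$$
Also $|S_\ell|\le n_\ell/2$, so for each $i\in S_\ell$, at least half of the class has demand at least $d_i$. By (i) and (ii), for large $k$,
$$
d_i\le 2U_\ell/n_\ell\le 2+2\sqrt k/\delta^2\le t .
$$

Lemma 3.3 now gives $t$ subsets of $S_\ell$, each of size at most $x_\ell$, such that each $i\in S_\ell$ lies in $d_i$ of them. Enlarge each subset within $N_\ell$ to size $x_\ell$. For $j=1,\dots,t$, take the union over all classes of the $j$th subsets, and choose a pool member with this set of supporters. Since each has $k\ge t$ copies, the chosen members can be distinct.

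Let $T$ consist of these members and $B$. For large $k$, we have $|T|=t+|B|\le k$. Every $i\in\bigcup_\ell S_\ell$ has $u_i(T)\ge u_i(B)+d_i>u_i(V)$. By convexity of $z\mapsto1/z$, the number of these voters is at least
$$
t\sum_\ell\frac{n_\ell}{E_\ell}-L\ge\frac{tk}{E}-L .
$$
As $V$ is $\beta$-stable, it follows that $tk/E<\beta(t+|B|+L)$. We have $L\le1/\delta$, so $|B|+L\le2\sqrt k/\delta$. Also $t\ge\delta k/3$ for large $k$. Hence
$$
E>\frac k\beta\Big(1-\frac{|B|+L}{t}\Big)\ge\frac k\beta-\frac{6\sqrt k}{\delta^2}.
$$
Together with (1), this proves the lemma. ∎

### 4.2 The construction

We let $g$ choose its favorite utility vector among all those with average at most about $\sqrt k$. We then realize this vector by a committee that spends nearly all of its seats on a small class of voters.

*Proof of Theorem 4.1.* Fix an integer $h\ge6$ with $(1-5/h)^{-1}\le1+\varepsilon$. We may assume that $k$ is large in terms of $h$. For the remaining values of $k$, we increase $K$ and use a profile with just $k$ candidates, all approved by everyone.

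*Choosing the utilities.* Let $D=\lceil\sqrt k\,\rceil$, and let $F$ be the set of vectors in $\{0,\dots,k\}^k$ with sum at most $Dk$. In the priceable version, also require all coordinates to be at least 1. Let $w$ maximize $g$ on $F$, and write $M=\sum_iw_i$.

Let $N_1$ consist of the $\lceil k/h\rceil$ voters with the largest $w_i$, and let $N_2$ be the rest. Then
$$
\sum_{i\in N_1}w_i\ge M/h,\qquad w_i\le M/n_1\le hD\quad\text{for all } i\in N_2 .
$$

*The committee.* Let $W=\{c_1,\dots,c_k\}$, and fix $B\subseteq W$ with $|B|=hD$. Each voter $i$ with $w_i\ge1$ approves $c_i$ and $w_i-1$ further members of $W$. Voters with $w_i=0$ approve no member of $W$. Thus $u(W)=w$.

Voters in $N_2$ place their further approvals inside $B$, which is possible since $w_i\le|B|$. Voters in $N_1$ spread theirs over all of $W$ according to Lemma 3.3. The number of further approvals from $N_1$ lies between $M/h-k$ and $M$. So each member of $W$ receives $f$ or $f+1$ of them, for an integer $f\ge0$ with
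$$
\frac{M}{hk}-2\le f\le\frac Mk .
$$
Every member of $W$ has at least $f$ supporters. Every member of $W\setminus B$ has at most $f+2$ supporters, and at most one of them is in $N_2$.

*The pool.* Put $e=\lfloor D-M/k\rfloor\ge0$ and $\sigma=f+e$. Since $e\ge(D-M/k)/h-1$, we have
$$
D/h-3\le\sigma\le D .
$$
Let $x=\lfloor\sigma/3\rfloor$. For large $k$, we have $x\ge\sqrt k/(4h)$ and $2x<\sigma$. Add the pool $X$ of type $(x,x)$, and let $C=W\cup X$.

*Optimality of $W$.* A committee $W'\ne W$ replaces $j\ge1$ members of $W$ by members of $X$. Its total utility is therefore at most
$$
M+j(2x-f)<M+je\le M+ke\le Dk. \tag{2}
$$
In the first version, this shows that $u(W')\in F$, so $W$ is $g$-optimal.

In the priceable version, $W$ is priceable by Lemma 3.2(i), using the matching $i\mapsto c_i$. By Lemma 3.2(ii) and (2), every priceable committee has its utility vector in $F$. So $W$ maximizes $g$ among them.

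In both versions the inequality (2) is strict, so some coordinate of a competing vector $u(W')$ can be raised without leaving $F$. If $g$ is strictly increasing, this gives $g(u(W'))<g(w)$.

*Distance from stability.* Conditions (i) and (ii) of Lemma 4.2 hold with $\delta=1/(4h)$, since $|B|=hD$ and candidates outside $B$ have at most $D+2$ supporters. For $c\in W\setminus B$, we use $f+2\le3x+4$ to get
$$
\operatorname{val}(c)\le\frac{\lceil k/h\rceil}{k}\cdot\frac{3x+4}{x}+\frac1x\le\frac4h
$$
for large $k$. With $\eta=4/h$, the lemma gives
$$
(1-5/h)\,|V\cap W|\le(1-1/\beta)k+112h^2\sqrt k
$$
for every $\beta$-stable $V$. The theorem follows from the choice of $h$. ∎

### 4.3 The fraction that can be kept

The coefficient $1-1/\beta$ cannot be improved.

**Corollary 4.3.** *Fix $\beta\ge1$ and a rule that maximizes a welfare function, either over all committees or over the priceable ones. Let $r(k)$ be the largest number such that, on every profile with committee size $k$, every winning committee shares at least $r(k)$ members with some $\beta$-stable committee. Then*
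$$
\lim_{k\to\infty}\frac{r(k)}k=1-\frac1\beta .
$$

*Proof.* The upper bound follows from Theorem 4.1, since $\varepsilon$ is arbitrary.

For the lower bound, let $R$ be any set of $\lfloor(1-1/\beta)k\rfloor$ candidates, and put $k'=k-|R|\ge k/\beta$. By Theorem 3.1, there is a core-stable committee $V'$ for committee size $k'$. Extend $R\cup V'$ to a committee $V$ of size $k$.

Every non-empty set $T$ is preferred to $V$ by fewer than $|T|n/k'$ voters. For $|T|\le k'$ this follows from the stability of $V'$, and for $|T|>k'$ it is trivial. Since $n/k'\le\beta n/k$, the committee $V$ is $\beta$-stable. ∎

For strictly increasing welfare functions, tie-breaking does not change the limit, because the winner in Theorem 4.1 is unique.

## 5 The Method of Equal Shares

One might hope that a committee is nearly stable whenever PAV and MES agree on it. This is not the case.

**Theorem 5.1.** *There is a constant $K$ such that for every $k$, there are a profile with $n=k$ voters and a priceable committee $W$ with the following properties.*

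*(i) $W$ is the unique global PAV committee.*

*(ii) MES returns $W$ under every tie-breaking.*

*(iii) Every core-stable committee shares at most $K\sqrt k$ members with $W$.*

*Proof.* As before, we may assume that $k$ is large. First suppose $k=1600d^2-80d$ for a positive integer $d$. There are three classes of voters, with
$$
n_1=n_2=480d^2,\qquad n_3=80d(8d-1).
$$
Let $W=B\cup Y_1\cup Y_2$, and let $X$ be the pool of type $(9d,3d,3d)$. The table gives the number of supporters that each candidate has in each class.

| Set | Number of candidates | $N_1$ | $N_2$ | $N_3$ |
|---|---|---|---|---|
| $B$ | $120d$ | all | all | $0$ |
| $Y_1$ | $80d(8d-1)$ | $12d$ | $0$ | $4d$ |
| $Y_2$ | $120d(8d-1)$ | $0$ | $4d$ | $4d$ |
| $X$ | | $9d$ | $3d$ | $3d$ |

The approvals are arranged so that

- each voter in $N_1$ approves $16d-2$ members of $Y_1$,
- each voter in $N_2$ approves $8d-1$ members of $Y_2$, and
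- each voter in $N_3$ approves $4d$ members of $Y_1$ and $6d$ members of $Y_2$.

The totals agree with the table, so such an arrangement exists by Lemma 3.3. We have $n=|W|=k$.

(i) Let $\omega(c)=\sum_{i\in N(c)}1/u_i(W)$. For integers $u\ge1$ and $u'\ge0$, we have $H(u')-H(u)\le(u'-u)/u$. Hence the PAV score of a committee $V$ exceeds that of $W$ by at most
$$
\sum_{c\in V\setminus W}\omega(c)-\sum_{c\in W\setminus V}\omega(c). \tag{3}
$$
Under $W$, voters in $N_3$ have utility $10d$. All other voters have utility strictly between $120d$ and $136d$. So $\omega(c)>1$ on $B$ and $\omega(c)\ge\frac4{10}$ on $Y_1\cup Y_2$, while on $X$ we have
$$
\omega(c)<\frac{12d}{120d}+\frac{3d}{10d}=\frac4{10}.
$$
Thus (3) is negative whenever $V\ne W$.

(ii) A candidate with $a$ supporters who still have money needs rate at least $1/a$. So MES first elects $B$, which costs each voter in $N_1\cup N_2$ a total of $1/(8d)$.

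Each voter in $N_1$ now has $(16d-2)/(16d)$ left. Hence all members of $Y_1$ can be bought at rate $1/(16d)$, in any order. All other unelected candidates have fewer than $16d$ supporters, so MES elects $Y_1$ next. This exhausts the budgets in $N_1$.

Each voter in $N_2$ now has $(8d-1)/(8d)$, and each voter in $N_3$ has $3/4=6d/(8d)$. Hence all members of $Y_2$ can be bought at rate $1/(8d)$. Members of $X$ have at most $6d$ supporters with money, so MES elects $Y_2$. All budgets are then spent and MES returns $W$. Its payments show that $W$ is priceable with $p=1$.

(iii) Each member of $Y_1\cup Y_2$ has value $\frac43(1-480d^2/k)\le\frac{14}{15}$. Since $38d\le\sqrt k\le40d$, Lemma 4.2 applies with $\eta=14/15$, $\delta=1/30$ and $\beta=1$. It gives $|V\cap W|=O(\sqrt k)$ for every core-stable $V$.

For general $k$, use the construction for the largest $k'\le k$ of the above form, so that $k-k'=O(\sqrt k)$. Add $k-k'$ voters, each approving only one new candidate of her own, and put these candidates into $W$. They have $\omega(c)=1$, and MES buys them last, so (i), (ii) and priceability are preserved. A core-stable committee must contain all of them. Its other $k'$ members form a core-stable committee of the original election, since both elections have one seat per voter. This proves (iii). ∎

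## 6 Recursive PAV

The recursive PAV rule (Peters, 2025, Algorithm 1) starts with a local PAV committee. Whenever the current committee has a successful deviation $T$, the members of $T$ are fixed permanently. The other seats are then refilled by local PAV, ignoring the voters who have supported a deviation. The rule succeeds if it reaches a core-stable committee, and fails if more than $k$ candidates become fixed.

The next example shows that the first step can already make success impossible.

**Theorem 6.1.** *There are a profile with $n=k=48$ and $m=120$ and a set $T^*$ of candidates such that*

*(i) every local PAV committee is priceable and has $T^*$ as its only successful deviation;*

*(ii) no core-stable committee contains $T^*$;*

*(iii) no core-stable committee contains an outcome of MES, under any tie-breaking.*

*In particular, every run of recursive PAV fails on this profile.*

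*Proof.* There are voters $a_1,\dots,a_{15}$, divided into three blocks of five, and a set $Z$ of 33 further voters. The candidates are as follows.

| Set | Number of candidates | Supporters |
|---|---|---|
| $B$ | 3 | all voters |
| $J_\ell$, for $\ell=1,2,3$ | 4 each | block $\ell$ |
| $Y_i$, for $i=1,\dots,15$ | 7 each | $\{a_i\}\cup Z$ |

Write $J=\bigcup_\ell J_\ell$, $Y=\bigcup_iY_i$ and $T^*=B\cup J$.

*The local PAV committees.* Let $W$ be a local PAV committee. It contains $B$, since swapping in a missing member of $B$ for a member outside $B$ raises the score. Write $j_\ell=|W\cap J_\ell|$, $j=\sum_\ell j_\ell$ and $y_i=|W\cap Y_i|$. Then $\sum_iy_i=45-j$.

We claim that every $a_i$ has utility at least 6. Suppose that $a_i$ has utility at most 5, so that $Y_i\not\subseteq W$. Then no $a_{i'}$ with $y_{i'}\ge1$ has utility at least 7. Otherwise, replacing a member of $Y_{i'}$ by a member of $Y_i$ would gain at least $\frac16-\frac17$. So $y_{i'}\le\max\{0,3-j_\ell\}$ for each $a_{i'}$ in block $\ell$, and the inequality is strict for $i'=i$. This gives the contradiction
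$$
45-j<\sum_\ell5\max\{0,3-j_\ell\}\le\sum_\ell(15-j_\ell)=45-j .
$$

Next suppose $j_\ell\ge1$. Replace a member of $J_\ell$ by an unelected member of $Y$, choosing one with a supporter in block $\ell$ if possible. If it is possible, the score lost by the block is at most $4/6$. If it is not, all five voters have utility at least 11, and the loss is at most $5/11$. The voters in $Z$ gain $33/(49-j)\ge33/48>4/6$, a contradiction.

Thus $j=0$, and $W$ consists of $B$ and three members of each $Y_i$. Match each $a_i$ to a member of $W\cap Y_i$, and match $Z$ to the other 33 members. By Lemma 3.2(i), $W$ is priceable.

*Their deviations.* Let $T$ be a successful deviation from $W$, preferred by $r\ge|T|$ voters. Voters in $Z$ have utility 48, so these $r$ voters are among the $a_i$. Each approves at least 7 members of $T$, and hence $7\le|T|\le r\le15$. Write $b=|T\cap B|\le3$. Counting their approvals in $T$ gives
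$$
7r\le br+5(|T|-b)\le5r+b(r-5)\le8r-15 .
$$
So $r=15$ and equality holds throughout. This forces $|T|=15$, $B\subseteq T$ and $T\setminus B\subseteq J$, that is, $T=T^*$. Conversely, $T^*$ raises the utility of all fifteen $a_i$ from 6 to 7, so it is successful. This proves (i).

*Committees containing most of $J$.* Let $V$ be a committee with $j\in\{11,12\}$ members of $J$. Call $a_i$ *poor* if $|V\cap Y_i|\le2$. We claim that

$(\ast)$ if there are at least $16-j$ poor voters, then $V$ is not core stable.

Choose $16-j$ poor voters. Take $B$ and their sets $Y_i$, which gives $3+7(16-j)\le49-j$ candidates. Add further members of $Y$ to obtain a set $T$ of size $49-j$. The chosen voters improve from at most 9 to 10. The voters in $Z$ improve from $48-j$ to $49-j$. Together they number $49-j=|T|$, which proves $(\ast)$.

If $V\supseteq T^*$, then $V$ has 33 members of $Y$. At most eleven of the $a_i$ have $|V\cap Y_i|\ge3$, so at least four are poor. Thus (ii) follows from $(\ast)$.

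*The outcomes of MES.* The rule first elects $B$, leaving each voter with $15/16$. It then elects 31 members of $Y$ at rate $1/34$, after which $Z$ holds $231/272$ in total. Another member of $Y$ is now affordable at rate $41/272$, while members of $J$ need rate at least $1/5$. So MES elects a 32nd member of $Y$, which exhausts the budgets in $Z$. No further member of $Y$ is affordable.

The $a_i$ have spent $31/34+41/272=17/16$ on $Y$ in total. Each block had $75/16$ before these purchases. So each block now buys all four of its members of $J$, unless it spent more than $11/16$ on $Y$, in which case it buys three.

Let $V$ be a committee containing the outcome. If $J\subseteq V$, then (ii) applies. Otherwise, one block spent more than $11/16$, and the other ten $a_i$ spent less than $6/16<13/34$. The outcome then has 46 members, including 11 from $J$ and at most 12 from the sets $Y_i$ of these ten voters. So $V$ has at most 14 members from those sets, and at least six of the ten voters are poor. Now (iii) follows from $(\ast)$ with $j=11$.

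Finally, recursive PAV must fix $T^*$ in its first round, so by (ii) it never reaches a core-stable committee. Every round fixes at least one new candidate, so the rule fails. ∎

The argument does not depend on how the remaining seats are filled. On this profile, no procedure can reach the core if it permanently accepts a successful deviation from a local PAV committee. The profile is also a small example in which PAV, MES with any completion, and PAV restricted to priceable committees all fail the core.

## 7 Core+

By Theorem 3.2 of Becker, Greger and Peters (2026), a committee $V$ satisfies *core+* if and only if there are non-negative reserves $r_i$ and payments $p_{ic}$, for $c\in A_i\cap V$, such that

- (P1) $r_i+\sum_cp_{ic}=1$ for each voter $i$;
- (P2) $p_{ic}\le r_i$ for each $i$ and $c\in A_i\cap V$;
- (P3) $\sum_{i\in N(c)}r_i<n/k$ for each $c\notin V$;
- (P4) $\sum_{i\in N(c)}p_{ic}\le n/k$ for each $c\in V$.

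Core+ implies core stability. It can force us even further from PAV.

**Theorem 7.1.** *For all sufficiently large $k$, there is a profile with a unique local PAV committee $W$ such that every core+ committee shares $O(\log k)$ members with $W$.*

*Proof.* Let $d=\lceil64\ln k\rceil$ and $b=6d$, and assume $b<k$. The candidates form sets $B$, $Y$ and $X$ of sizes $b$, $k-b$ and $2k$. We describe a random voter; all probabilities are rational, so this defines a finite profile. Everyone approves $B$.

- With probability $1/4$, the voter has *type 1*. She also approves all of $Y$, and each member of $X$ independently with probability $1/2$.
- With probability $3/4$, she has *type 2*. She also approves each member of $X$ independently with probability $d/k$.

Every local PAV committee contains $B$. If it contains a member of $X$, then replacing this member by a missing member of $Y$ changes the average score by at least
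$$
\frac18\cdot\frac1k-\frac{3d}{4k}\cdot\frac1{b+1}>0 .
$$
So $W=B\cup Y$ is the unique local PAV committee.

Let $V$ satisfy core+, and write $s=|V\cap W|$. Choose a set $X'$ with $V\cap X\subseteq X'\subseteq X$ and size $j=\max\{k-s,\lceil k/4\rceil\}$. For a random voter, let

- $r$ be her reserve and $\pi$ her total payment to $V\cap B$,
- $v$ be her utility for $(V\cap Y)\cup X'$, and
- $\varphi$ be the fraction of $X\setminus X'$ that she approves.

By (P1) and (P2), $r\ge(1-\pi)/(v+1)$. By (P4), $\mathbb E[\pi]\le b/k$. Averaging (P3) over $X\setminus X'$ gives
$$
\frac1k>\mathbb E[\varphi r]\ge\mathbb E\Big[\frac{\varphi}{v+1}\Big]-\mathbb E\Big[\frac{\pi\varphi}{v+1}\Big]. \tag{4}
$$

Consider the first term. Given the type, $\varphi$ and $v$ are independent. For type 1, $v$ has mean at most $s+j/2$, so by convexity the conditional expectation is at least $1/(j+2s+2)$. For type 2, $v$ is binomial with parameters $j$ and $d/k$, and the conditional expectation equals
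$$
\frac{1-(1-d/k)^{j+1}}{j+1}\ge\frac1{j+1}-\frac1{k^2}.
$$
By the choice of $j$, we have $j+s/2+2\le k-s/4+3$. Using convexity again,
$$
\mathbb E\Big[\frac{\varphi}{v+1}\Big]\ge\frac1{j+s/2+2}-\frac1{k^2}\ge\frac1k+\frac{s/4-4}{k^2}.
$$

For the second term, let $\theta\ge d/k$ be the probability with which the voter's type approves a member of $X$. Since $|X\setminus X'|\ge k$ and $j\ge k/4$, Chernoff bounds give
$$
\Pr[\varphi>2\theta]\le e^{-d/3}\le k^{-2},\qquad\Pr[v<\theta j/2]\le e^{-d/32}\le k^{-2}.
$$
Outside these events, $\varphi/(v+1)\le4/j\le16/k$. On them, $\pi\varphi/(v+1)\le1$. So the second term is at most $(16b+2)/k^2$.

Substituting both estimates into (4) gives $s<64b+24=O(\log k)$. ∎

## 8 Conclusions

The agreement between PAV and the core on small instances does not survive for large committees, even approximately in terms of membership. In the worst case, reaching the core takes $k-O(\sqrt k)$ replacements. Neither a different welfare function nor a priceability constraint prevents this.

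Our bounds determine the fraction of members that can be kept, but not the lower-order term. We do not know whether some core-stable committee always contains $\Omega(\sqrt k)$ members of a given PAV committee. By Theorem 7.1, any guarantee growing faster than $\log k$ would have to use committees that fail core+.

The constants in Theorems 4.1 and 5.1 are large, and the profiles have superpolynomially many candidates. It would be interesting to find the smallest $k$ for which one swap no longer suffices to repair PAV. The linear programs of Peters (2025) may be well suited to this question.
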